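# Bottleneck capacity expansion with arbitrary monotone costs under a pigeonhole condition on the budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bottleneck capacity expansion problem, the capacities of $n$ elements are raised so that the bottleneck capacity of some feasible set becomes as large as possible. Costs and budget lie in a totally ordered commutative semigroup. Burkard, Klinz and Zhang solved the problem by parametric search, assuming that sums of cost functions have finitely many jumps and intersections, and their running time grows with the number of these points. We remove this assumption for budgets with a pigeonhole property, which holds in all cancellative semigroups, all $d$-monoids and all their example systems. For arbitrary monotone costs, $O(n^2\log n)$ operations of two kinds suffice: solving the underlying optimization problem just to the right of a given capacity level, and finding the level at which one given set exhausts the budget. For additive real costs, given such levels for arbitrary budgets and right-hand limits of the costs, $O(n^2)$ black-box optimization calls suffice. This drops to $O(n\log n+\log(L\delta))$ for piecewise polynomial costs with $L$ breakpoints and degree $\delta$. Without the pigeonhole property, deterministic black-box algorithms need exponentially many operations in the worst case.

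**Keywords:** Capacity expansion, bottleneck problem, algebraic optimization, parametric search, Newton–Dinkelbach method.

**Mathematics Subject Classification.** 90C27, 90C31, 06F05.

## 1. Introduction

The price of additional capacity is often an irregular function of the amount bought. Cables come in modules, suppliers grant discounts, and construction times jump when a different technology becomes necessary. A planner who has already selected a route through a network faces a one-dimensional question: how far can this route be upgraded with the available budget? The difficulty lies in selecting the route, because the cheapest route may change very often as the target capacity grows.

Burkard, Klinz and Zhang [1] gave an algebraic model for such questions, the *bottleneck capacity expansion problem* (BCEP). Their main theorem solves it by running an optimization algorithm on cost functions instead of constants. At each comparison, all jumps and intersections of the two functions are computed. These points must therefore be finite in number, and the method is strongly polynomial only if there are few of them.

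We show that, for the usual kinds of budget, the jumps and intersections need not be computed or even be finite in number. The BCEP reduces to $O(n^2\log n)$ one-dimensional questions of the above type and as many local optimization problems. Apart from access to these two operations, we require only monotonicity of the costs and a pigeonhole property of the budget. This property is not assumed in [1], but all example systems given there have it, and we prove that it cannot be omitted.

**Outline of the paper.** Section 2 contains the model, the pigeonhole property, earlier work and the two basic operations. Section 3 proves the main result, Theorem 3.4. Section 4 gives a faster method for sum constraints, which extends the $O(n\log n)$ bound known for affine costs to a large class of nonlinear costs. Section 5 proves an exponential lower bound for deterministic black-box algorithms over unrestricted semigroups. Section 6 lists open questions.

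## 2. Bottleneck capacity expansion problems

### 2.1. The model

Let $E=\{e_1,\dots,e_n\}$ with $n\ge2$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$, the *feasible sets*. Let $(H,\oplus,\preceq)$ be a totally ordered commutative semigroup with neutral element $0$, so that $a\preceq b$ implies $a\oplus c\preceq b\oplus c$. Compositions under $\oplus$ are called sums. Since the order is total,
$$a\oplus c\prec b\oplus c\quad\Longrightarrow\quad a\prec b. \tag{1}$$
We write $H_+=\{a\in H: 0\preceq a\}$.

Each $e\in E$ has a capacity $\widehat c_e\ge0$ and a nondecreasing cost function $f_e:[0,\infty)\to H$ that vanishes on $[0,\widehat c_e]$. Given a budget $B\in H_+$, the BCEP asks for $F\in\mathcal F$ and capacities $c_e\ge \widehat c_e$ that maximize $\min_{e\in F}c_e$ subject to $\bigoplus_{e\in F}f_e(c_e)\preceq B$.

As in [1], an algorithm $A$ for the underlying algebraic optimization problem is available. Given weights $x_e\in H_+$, it finds in $O(T_A)$ steps a feasible set $F$ minimizing $\bigoplus_{e\in F}x_e$. A step is a composition or comparison in $H$, or an elementary operation on real numbers.

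Our assumption on the budget is the following *pigeonhole property*.

**(PH)** If all row sums of a square matrix over $H_+$ are $\preceq B$, then at least one column sum is $\preceq B$.

In words: if some bills can be paid from $k$ separate budgets, then in any division of these bills into $k$ piles, one pile can be paid from a single budget.

### 2.2. Examples of budgets with the pigeonhole property

The semigroup $H$ is *cancellative* if $a\oplus c=b\oplus c$ implies $a=b$. It obeys the *divisor rule*, as $d$-monoids do, if $a\preceq b$ implies $b=a\oplus d$ for some $d$. One can then choose $d\in H_+$: take $d=0$ if $a=b$, and use (1) otherwise.

**Proposition 2.1.** *Property* (PH) *holds for every budget in each of the following cases.*

1. *$H$ is cancellative.*
2. *$H$ obeys the divisor rule.*
3. *$H=H_1\times H_2$ with componentwise composition and lexicographic order, where $H_1$ is cancellative, and $H_2$ has least element $0$ and satisfies* (PH) *for every budget.*
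4. *$H$ is the image, under an order-preserving homomorphism, of a system that satisfies* (PH) *for every budget.*

*Proof.* Case 1. In a cancellative semigroup, addition preserves strict inequalities. The sum of all entries of a $k\times k$ counterexample would thus be both at most and greater than the sum of $k$ copies of $B$.

Case 2. We first prove a claim. Let $u_1,\dots,u_p,v_1,\dots,v_q\in H_+$ satisfy $\bigoplus_j u_j\prec\bigoplus_i v_i$. Then some $q\times p$ matrix over $H_+$ has column sums equal to $u_j$ and row sums $\preceq v_i$.

We use induction on $p+q$, following the north-west corner rule. Necessarily $q\ge1$, and the case $p=0$ is trivial. If $u_1\preceq v_1$, write $v_1=u_1\oplus d$ with $d\in H_+$. By (1), the induction hypothesis applies to $u_2,\dots,u_p$ and $d,v_2,\dots,v_q$. Add the first column $(u_1,0,\dots,0)^T$ to the resulting matrix. If $v_1\prec u_1$, write $u_1=v_1\oplus d$, apply the hypothesis to $d,u_2,\dots,u_p$ and $v_2,\dots,v_q$, and add the first row $(v_1,0,\dots,0)$. This proves the claim.

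Now let $(a_{ij})$ be a counterexample to (PH) of smallest size $k$. Clearly $k\ge2$. Comparing its first row with its first column and using (1), we get
$$a_{12}\oplus\dots\oplus a_{1k}\prec a_{21}\oplus\dots\oplus a_{k1}.$$
The claim gives a matrix $(b_{ij})_{i,j\ge2}$ with column sums $a_{1j}$ and row sums $\preceq a_{i1}$. Then $(a_{ij}\oplus b_{ij})_{i,j\ge2}$ is a smaller counterexample.

Case 3. Let $B=(B_1,B_2)$. In a counterexample, the first components of the row sums are $\preceq B_1$ and those of the column sums are $\succeq B_1$. Summing as in Case 1 shows that they all equal $B_1$. The second components then form a counterexample in $H_2$.

Case 4. Lift the entries of the matrix to nonnegative preimages, and apply (PH) with the largest lifted row sum as budget. □

This covers the systems (H1)–(H4) of [1]. The sum constraint (H1) falls under Case 1. The bottleneck constraint (H2) and the time–cost constraint (H3), with nonnegative cost components, fall under Case 2.

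In a lexicographic combination (H4) of these systems, every factor but the last must be cancellative. Indeed, if $a\prec a'$, $a\oplus c=a'\oplus c$ and $b\prec b'$, then adding $(c,0)$ reverses the inequality $(a,b')\prec(a',b)$. Hence Case 1 or Case 3 applies.

### 2.3. Previous and related results

Zhang, Yang and Lin [12] treated linear costs with a sum constraint. The general model is due to Burkard, Klinz and Zhang [1], whose Theorem 3.1 is the result closest to ours. It assumes that the costs belong to a class of functions that is closed under $\oplus$, in which each function has finitely many jumps and any two functions have finitely many proper intersections. It also restricts the operations that $A$ may perform. Using Megiddo's technique [7, 8], it gives the bound
$$O\big(T_A(T_A\log(K+1)+T_S+K+T_\oplus)\big). \tag{2}$$
Here $K$ bounds the number of jumps and intersections of two functions, $T_S$ is the cost of finding them, and $T_\oplus$ is the cost of adding two functions. Algorithm $A$ is called $O(T_A\log(K+1))$ times. Fewer calls suffice when $A$ has a good parallel version [1, 8].

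For sum constraints with continuous piecewise affine costs, [1] reduces the BCEP by a binary search to linear fractional combinatorial optimization. For that problem, the method of Dinkelbach [3] takes $O(n^2\log^2n)$ iterations by Radzik [9] and $O(n^2\log n)$ iterations by Wang, Yang and Zhang [11]. Dadush, Koh, Natura and Végh [2] obtained $O(n\log n)$ with a look-ahead variant. These analyses rely on the concavity of the parametric optimal value, which is absent in our setting.

We borrow two ideas from this work. One is Dinkelbach's step to the parameter value of the solution just found. The other is to bound the number of iterations by exhibiting geometrically decreasing subset sums.

Condition (PH) is a semigroup form of the asummability criterion for threshold functions, see Elgot [5]. Rows and columns are used in a similar way by Taylor and Zwicker [10]. Evans *et al.* [6] study quotients of totally ordered free commutative monoids, which satisfy (PH) by Proposition 2.1, and construct ordered monoids that are not such quotients. Edelman, Gvozdeva and Slinko [4] obtain non-threshold families by breaking ties in an additive order. Our construction in Section 5 also starts from this idea.

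### 2.4. Parametric reformulation and basic operations

For $S\subseteq E$ put $f_S(t)=\bigoplus_{e\in S}f_e(t)$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ by $S+e$ and $S-e$. For a real vector $x$ we write $x(S)=\sum_{e\in S}x_e$.

The *threshold* of $S$ is
$$\tau(S)=\sup\{t\ge0: f_S(t)\preceq B\}\in[0,\infty].$$
As observed in [1], it suffices to raise the elements of one feasible set to a common level. The optimal value of the BCEP, understood as a supremum, is therefore
$$t^*=\max_{F\in\mathcal F}\tau(F).$$
By *solving* the BCEP we mean finding $t^*$ and a feasible set with this threshold. If $t^*$ is finite, one more call of $A$, with weights $f_e(t^*)$, decides whether the supremum is attained and, if so, yields an optimal solution.

Our first basic operation is the computation of a threshold. It is unavoidable, since it is the BCEP with a single feasible set. It is also the last step of the algorithm in [1].

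The second operation is an optimization in which the cost of one element is waived. Put
$$\lambda_e=\max_{F\in\mathcal F}\tau(F+e),$$
and call $e$ *alive at $t$* if $t<\lambda_e$. Enlarging a set cannot increase its threshold. Hence $t^*=\max_e\lambda_e$, and
$$\text{if $S$ contains a feasible set and $\tau(S)>t$, then all elements of $S$ are alive at $t$.} \tag{3}$$

A *probe at $(t,e)$* returns a nonempty list $\mathcal G$ of feasible sets with the following property. For every $u$ with $t<u<\lambda_e$ there are $G\in\mathcal G$ and $s>t$ such that
$$f_{G-e}(s)\oplus f_e(u)\preceq B. \tag{4}$$

A valid list with one member always exists. Since $\mathcal F$ is finite, some $G$ minimizes $f_{G-e}(s)$ for values $s>t$ arbitrarily close to $t$. Given $u$, choose $F\in\mathcal F$ with $f_{F+e}(u)\preceq B$ and such a value $s\le u$. Then
$$f_{G-e}(s)\preceq f_{F-e}(u), \tag{5}$$
which implies (4). Thus a probe amounts to solving the underlying problem just to the right of $t$, with weight $0$ on $e$. Section 3.3 shows how to do this with $A$.

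## 3. A sweep approach for arbitrary monotone cost functions

### 3.1. Technical preliminaries

The first lemma replaces finitely many budget comparisons by comparisons of real numbers. These numbers occur only in the analysis.

**Lemma 3.1.** *Assume* (PH)*, and let $T\subset[0,\infty)$ be finite. There are nondecreasing functions $\varphi_e:T\to[0,\infty)$ and a real number $\beta$ such that, for all $S\subseteq E$ and all choices of $s_e\in T$,*
$$\bigoplus_{e\in S}f_e(s_e)\preceq B\quad\Longleftrightarrow\quad\sum_{e\in S}\varphi_e(s_e)\le\beta .$$

*Proof.* Number the pairs $(e,s)\in E\times T$ from $1$ to $m$ so that their values $a_i=f_e(s)$ are nondecreasing, breaking ties by increasing $s$. Call $I\subseteq\{1,\dots,m\}$ *cheap* if $\bigoplus_{i\in I}a_i\preceq B$, and *expensive* otherwise. If no set is expensive, take $\varphi_e=0$ and $\beta=0$.

Otherwise, consider the convex hulls of the characteristic vectors of the cheap sets and of the expensive sets. Suppose that they meet. A solvable rational system of linear inequalities has a rational solution. After clearing denominators we obtain cheap sets $I_1,\dots,I_k$ and expensive sets $J_1,\dots,J_k$ such that every index occurs equally often in both lists.

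For each $i$, match the indices $p$ with $i\in I_p$ bijectively to the indices $q$ with $i\in J_q$. Starting from the zero matrix, add $a_i$ to the entry $(p,q)$ for every matched pair. The row sums are the costs of the $I_p$ and the column sums are the costs of the $J_q$. This contradicts (PH).

The two polytopes can therefore be strictly separated. So there are $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R$ such that $I$ is cheap exactly if $\alpha(I)\le\beta$. Replacing the negative entries of $\alpha$ by $0$ changes $\alpha(I)$ into $\max_{I'\subseteq I}\alpha(I')$. This preserves the equivalence, because subsets of cheap sets are cheap.

Finally, suppose that $i<j$ and $\alpha_i>\alpha_j$, and let $I$ contain neither index. If $I+j$ is cheap, so is $I+i$, because $a_i\preceq a_j$. The converse holds because $\alpha_j<\alpha_i$. Thus $\alpha_i$ and $\alpha_j$ may be interchanged. After finitely many interchanges $\alpha$ is sorted, and we let $\varphi_e(s)$ be the entry belonging to $(e,s)$. □

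The second lemma is a variant of a lemma of Goemans, reported in [9].

**Lemma 3.2.** *Let $y\in\mathbb R^E$, $\beta\in\mathbb R$ and $S_1,\dots,S_m\subseteq E$. Suppose that the numbers $\gamma_i=y(S_i)-\beta$ are positive and satisfy $\gamma_{i+1}\le\gamma_i/(2n+3)$. Then $m\le2n+2$.*

*Proof.* Put $M=2n+3$ and suppose that $m\ge M$. Since $(M-1)\sum_{j>i}\gamma_j<\gamma_i$, the $M^M$ numbers $\sum_{i=1}^M\mu_i\gamma_i$ with $\mu_i\in\{0,\dots,M-1\}$ are distinct. Each is determined by the vector $\sum_i\mu_i(\chi_{S_i},1)$, where $\chi_S$ is the characteristic vector of $S$. This vector has $n+1$ integer entries in $[0,M^2)$. So there are at most $M^{2n+2}<M^M$ such numbers, a contradiction. □

### 3.2. The sweep algorithm

The algorithm waives the cost of each element in turn. It then expands the solutions found as far as their true costs permit.

1. Set $t:=0$.
2. For $e=e_1,\dots,e_n$, probe at $(t,e)$ and set $t:=\max\{t,\max_{G\in\mathcal G}\tau(G)\}$. Stop immediately if $t=\infty$.
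3. If $t$ increased during Step 2, repeat Step 2. Otherwise stop.

An execution of Step 2 is called a *sweep*. Along with $t$ we keep a listed set with the largest threshold seen so far.

Correctness does not depend on (PH). We always have $t\le t^*$, and $t$ takes only finitely many values. If $t<t^*$, some element $e$ is alive at $t$. By (4), a probe at $(t,e)$ lists a set $G$ with $\tau(G)\ge\tau(G+e)>t$. Hence the algorithm stops with $t=t^*$.

We now assume (PH) and count the sweeps. Let $V$ be the set of finite values taken by $t$, and let $E(t)$ be the set of elements alive at $t$. For each $e\in E(0)$ choose $u_e<\lambda_e$ greater than all $t\in V$ at which $e$ is alive. Then choose $\varepsilon>0$ so small that:

- $t+\varepsilon\le u_e$ whenever $t\in V$ and $e\in E(t)$;
- every executed probe at a pair $(t,e)$ with $e\in E(t)$ lists a set $G$ satisfying
$$f_{G-e}(t+\varepsilon)\oplus f_e(u_e)\preceq B. \tag{6}$$

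This is possible by (4) and monotonicity, since there are finitely many probes.

Apply Lemma 3.1 to the set of all points $u_e$ and $t+\varepsilon$ with $t\in V$. Put $y_e=\varphi_e(u_e)$ for $e\in E(0)$, and $y_e=0$ otherwise. For $t\in V$ define
$$x^t_e=\varphi_e(t+\varepsilon),\qquad d^t_e=y_e-x^t_e,\qquad D(t)=\sum_{e\in E(t)}d^t_e .$$
The number $d^t_e$ measures the growth in cost that still lies ahead of $e$. It is nonnegative for $e\in E(t)$ and nonincreasing in $t$. Hence $D$ is nonnegative and nonincreasing.

Call a sweep *regular* if it is not the last one and $E(t)$ does not change during it. At most $n+1$ sweeps are not regular.

**Lemma 3.3.** *Suppose that a regular sweep leads from $t'$ to $t''$. Then $D(t'')\le D(t')/2$, and there is a set $S\subseteq E$ with*
$$D(t'')/n<y(S)-\beta\le D(t'). \tag{7}$$

*Proof.* Since $t'<t''\le t^*$, the set $E(t')$ is nonempty. Fix $e\in E(t')$. Let $t$ and $\bar t$ be the parameter values before and after $e$ is processed. Take a listed set $G$ satisfying (6), and put $S=G+e$.

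By (6) we have $f_S(t+\varepsilon)\preceq B$, so (3) gives $S\subseteq E(t)=E(t')$. On the other hand, $\bar t+\varepsilon>\tau(G)\ge\tau(S)$. Lemma 3.1, applied to (6) and to this last inequality, yields
$$x^t(S)+d^t_e\le\beta<x^{\bar t}(S). \tag{8}$$
Consequently
$$D(t)-D(\bar t)\ \ge\ x^{\bar t}(S)-x^t(S)\ >\ d^t_e\ \ge\ d^{t''}_e .$$
Different elements are processed in different parts of the sweep. Summing over $e\in E(t')$ therefore gives $D(t')-D(t'')\ge D(t'')$, which is the first assertion.

Since $e\in S\subseteq E(t')$, inequality (8) also gives
$$d^{t''}_e\le y(S)-x^{\bar t}(S)<y(S)-\beta\le y(S)-x^t(S)\le D(t').$$
Choosing $e$ with the largest $d^{t''}_e$ proves (7). □

Number the regular sweeps $1,\dots,R$. Let $D_q$ be the value of $D$ at the start of the $q$-th one, and let $\gamma_q>0$ be the number $y(S)-\beta$ from (7). Then
$$D_{q+1}\le D_q/2,\qquad D_{q+1}\le n\gamma_q,\qquad\gamma_q\le D_q .$$
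With $\ell=1+\lceil\log_2(n(2n+3))\rceil$ we obtain, for $q+\ell\le R$,
$$\gamma_{q+\ell}\le D_{q+\ell}\le2^{1-\ell}D_{q+1}\le\frac{\gamma_q}{2n+3}.$$
Lemma 3.2, applied to $\gamma_1,\gamma_{1+\ell},\gamma_{1+2\ell},\dots$, shows that $R\le(2n+2)\ell$. There are thus at most $(2n+2)\ell+n+1$ sweeps, and we have proved our main result.

**Theorem 3.4.** *Consider a BCEP with arbitrary nondecreasing cost functions whose budget satisfies* (PH)*. The sweep algorithm solves it with $O(n^2\log n)$ probes and one threshold computation per listed set. In particular, if a probe takes $T_P$ steps and lists $O(1)$ sets, and a threshold takes $T_\tau$ steps, then*
$$O\big(n^2\log n\,(T_P+T_\tau)\big)$$
*steps suffice.*

### 3.3. Implementations of a probe

We describe three situations in which $A$ carries out a probe at $(t,e)$.

**(a) Integer capacities.** Let $H$ be arbitrary, and suppose that $f_i(s)=f_i(\lceil s\rceil)$ for all $i\in E$ and $s\ge 0$. Call $A$ once, with weight $0$ on $e$ and weight $f_i(\lfloor t\rfloor+1)$ on each $i\ne e$. The output minimizes $f_{G-e}(s)$ for all $s$ slightly greater than $t$.

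**(b) Local comparisons.** Let $H$ be arbitrary, and let $A$ handle weights only through $\oplus$ and comparisons. Suppose that any two sums of cost functions have a constant order relation on some interval $(t,t+\varepsilon)$, and that this relation can be found in $T_C$ steps. The method of [1] determines such relations between consecutive jumps and intersections. Here only the relation next to $t$ is needed.

Run $A$ on the functions $f_i$, $i\neq e$, and the zero function for $e$, deciding each comparison in this way. There are finitely many comparisons, so the output is optimal throughout some interval $(t,t+\varepsilon)$. This takes $O(T_A(T_C+T_\oplus))$ steps and involves no nested calls of $A$.

**(c) Real and lexicographic sums.** Let $H=\mathbb R^k$ with addition and lexicographic order, and let all components of the costs be nonnegative. No further regularity is required.

For $i\in E$ let $j(i)\in\{0,\dots,k\}$ be the largest $j$ such that the first $j$ components of $f_i$ are constant on some interval $(t,t+\varepsilon)$. If $j(i)<k$, the next component is nondecreasing on this interval. It has a finite right-hand limit at $t$ and exceeds that limit throughout the interval. We call $j(i)$ and the right-hand limits of the first $\min\{j(i)+1,k\}$ components the *right-hand data* of $f_i$ at $t$.

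For $j=0,\dots,k$, call $A$ with the following weights $x^j$, and list its output $G_j$:

- $e$ has weight $0$;
- an element $i\ne e$ with $j(i)<j$ has a weight $\succ B$;
- any other element has as its weight the limits of its first $\min\{j+1,k\}$ components, padded with zeros.

To verify (4), let $u>t$ and $F\in\mathcal F$ satisfy $f_{F+e}(u)\preceq B$. Let $j$ be the least value of $j(i)$ on $F-e$, with $j=k$ if this set is empty. For $G=G_j$ we have
$$x^j(G-e)\preceq x^j(F-e)\preceq f_{F-e}(u)\preceq B .$$
In particular, $j(i)\ge j$ for all $i\in G-e$.

If $j=k$, then $f_{G-e}(s)=x^k(G-e)$ for $s$ slightly greater than $t$, and (5) follows. If $j<k$, the middle inequality is already strict on the first $j+1$ components. For $s$ slightly greater than $t$, the first $j$ components of $f_{G-e}(s)$ equal those of $x^j(G-e)$, and the next one converges to that of $x^j(G-e)$ as $s\downarrow t$. Again (5) holds for $s$ close to $t$.

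**Corollary 3.5.** *Assume* (PH)*.*

- *In situation* (a)*, the BCEP is solved with $O(n^2\log n)$ black-box calls of $A$ and threshold computations.*
- *In situation* (b)*, it is solved in $O\big(n^2\log n\,(T_A(T_C+T_\oplus)+T_\tau)\big)$ steps.*
- *In situation* (c)*, given access to right-hand data, it is solved with $O(kn^2\log n)$ black-box calls of $A$ and threshold computations.*

The quantities $K$ and $T_S$ of (2) no longer occur, and they may be infinite. This happens, for example, for the modular costs $f_e(t)=b_e\lceil t/\nu_e\rceil$ and for the smooth costs $f_e(t)=2t+\sin(\nu_et)/\nu_e$.

## 4. A faster approach for problems with a sum budget constraint

Let $H=(\mathbb R,+,\le)$. In this section we assume access to the values $f_e(t)$, the right-hand limits $f_e(t+)$, and thresholds for arbitrary budgets $b\ge0$,
$$\tau(S,b)=\sup\{t\ge0:f_S(t)\le b\}.$$
The function $f_e$ is constant just to the right of $t$ exactly if $\tau(\{e\},f_e(t+))>t$. By Section 3.3(c), a probe therefore takes two calls of $A$.

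Two improvements are possible. Costs can be bisected, and an element need not be probed while a faster growing one is being probed. We say that $e$ *dominates* $e'$ on an open interval if $f_e-f_{e'}$ is nondecreasing there. A *chain* is a sequence of elements each of which dominates its successors.

Suppose that we are given $P$ sorted points that divide $(0,\infty)$ into open intervals, and for each interval a partition of $E$ into at most $w$ chains. The choice $P=0$, $w=n$ is always possible.

We maintain an interval $[t,r]$ containing $t^*$, initially $[0,\infty]$. To *test* a value $s\in(t,r)$, call $A$ with the weights $f_e(s)$. Set $t:=s$ if the minimum is at most $B$, and $r:=s$ otherwise. Testing a value outside $(t,r)$ has no effect. After any test of $s$ we have $s\le t$ or $s\ge r$.

A binary search with $O(\log(P+2))$ tests places $(t,r)$ inside one of the given intervals, and we fix its chains. During the algorithm, elements known not to be alive at $t$ are discarded. The first remaining element of a chain is its *head*. The following *round* is repeated until $t=r$ or all elements have been discarded. Here $\ell'=\lceil\log_2(n^3(2n+3))\rceil$.

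1. Let $U$ be the set of heads, and put $x_i=f_i(t+)$ for $i\in E$. Probe at $(t,e)$ for every $e\in U$. If for some $e\in U$ no listed set $G$ has $\tau(G+e)>t$, discard $e$ and end the round.
2. For each $e\in U$, consider the sets $G+e$ from its probe that have threshold greater than $t$. Let $S_e$ be one with smallest $x(S_e)$. Put
$$h_e=B-x(S_e)\ge0,\qquad\sigma_e=\tau(\{e\},x_e+h_e).$$
3. Test the smallest $\sigma_e$. If afterwards $\sigma_e\le t$, discard this $e$ and end the round.
4. Let $Y=[x(U),x(U)+h(U)]$. Repeat the following $\ell'$ times. Let $\mu$ be the midpoint of $Y$, and test $\rho=\tau(U,\mu)$. Replace $Y$ by its closed upper half if now $\rho\le t$, and by its closed lower half otherwise.
5. Set $t:=\max\{t,\max_{e\in U}\tau(S_e)\}$.

We first check correctness. The inequalities $t\le t^*\le r$ are preserved, and a discard in Step 1 is justified by (4).

For Step 3 it suffices to show that $\lambda_e\le\sigma_e$. Let $t_0$ be the value of $t$ at the start of the round. Clearly $\sigma_e\ge t_0$. For $t_0<u<\lambda_e$, the set $G$ supplied by (4) has $\tau(G+e)>t_0$, and
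$$f_e(u)-x_e\le B-x(G+e)\le h_e .$$
Thus $u\le\sigma_e$, as required.

Since $t^*=\max_e\lambda_e$, both stopping rules give $t=t^*$. The feasible set that last raised $t$ has threshold $t^*$. If $t^*=0$, every feasible set does.

At most $n$ rounds end with a discard. Call the others *complete*. In a complete round, $r\le\sigma_e$ holds for all heads after Step 3. Hence $f_U$ maps $(t,r)$ into $Y$ at the start of Step 4, and each bisection preserves this property.

Suppose that $t<r$ still holds at the end of the $R$-th complete round. Choose $u\in(t,r)$ at that moment and put $y_e=f_e(u)$. For $q\le R$, let $\Delta_q$ and $\Delta'_q$ be the values of
$$\max\{y_e-f_e(t+): e\text{ not discarded}\}$$
at the start and at the end of the $q$-th complete round. Then $\Delta_{q+1}\le\Delta'_q$. By domination, the maximum is always attained at a head.

Consider the $q$-th complete round. By (3), the sets $S_e$ contain no discarded element. By Step 5 we have $u>\tau(S_e)$, and so $y(S_e)>B$. Moreover,
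$$\big(y(S_e)-B\big)+h_e=y(S_e)-x(S_e)\le n\Delta_q . \tag{9}$$
The initial length of $Y$ is therefore at most $n^2\Delta_q$. If $\bar t$ is the value of $t$ at the end of the round, then
$$\Delta'_q\le f_U(u)-f_U(\bar t+)\le2^{-\ell'}n^2\Delta_q . \tag{10}$$
Let $e$ be a head attaining $\Delta'_q$, and put $\gamma_q=y(S_e)-B>0$. Step 5 ensures that $f_{S_e}(\bar t+)\ge B$. Together with $e\in S_e$ and (9), this gives
$$\Delta'_q\le y(S_e)-f_{S_e}(\bar t+)\le\gamma_q\le n\Delta_q . \tag{11}$$
From (10) and (11) we obtain
$$\gamma_{q+2}\le n\Delta_{q+2}\le2^{-\ell'}n^3\Delta_{q+1}\le\frac{\gamma_q}{2n+3}.$$
Lemma 3.2 shows that $R\le4n+4$. There are thus at most $5n+5$ rounds. Each makes at most $2w+1+\ell'$ calls of $A$ and $O(n)$ threshold computations. This proves the following result.

**Theorem 4.1.** *Consider a BCEP over $(\mathbb R,+,\le)$, with access to values, right-hand limits and thresholds $\tau(S,b)$. Suppose that $P$ subdivision points are given, together with a partition into at most $w$ chains on each resulting interval. Then the problem can be solved with*
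$$O\big(n(w+\log n)+\log(P+2)\big)$$
*black-box calls of $A$, $O(n^2)$ threshold computations, and $O(n)$ evaluations and further steps per call. In particular, $O(n^2)$ calls suffice for arbitrary nondecreasing costs.*

**Corollary 4.2.** *Let each $f_e$ be nondecreasing and piecewise polynomial, with degree at most $\delta\ge1$ and at most $L\ge1$ breakpoints, at which jumps are allowed. If real roots of polynomials can be computed, the BCEP with a sum constraint can be solved with $O(n\log n+\log(L\delta))$ black-box calls of $A$.*

*Proof.* Subdivide at all breakpoints and at the isolated zeros of the derivatives of the differences $f_e-f_{e'}$. This gives $P=O(n^2L\delta)$ points. On each resulting interval the derivatives $f'_e$ are totally ordered, so $E$ forms a single chain. Thresholds are obtained from breakpoints and polynomial roots. □

In contrast to (2), the number of calls does not grow with $T_A$. For continuous piecewise affine costs, the corollary matches the bound obtained by combining [1] with [2]. What is new is that the same bound holds for nonlinear costs of any fixed degree.

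## 5. A lower bound for budgets without the pigeonhole property

We now show that Theorem 3.4 fails for unrestricted semigroups, whichever deterministic algorithm is used.

A *black-box algorithm* knows $E$ and $\mathcal F$ and may compute freely with real numbers. It handles elements of $H$ as opaque objects, obtained from $0$, $B$ and values $f_e(t)$ by composition. It may compare these objects and call $A$ with any nonnegative ones as weights. It may also probe, compute thresholds $\tau(S)$, and compute the intersections of two sums of cost functions. The sweep algorithm is of this kind.

We need a large hyperplane section of the cube with distinct differences.

**Lemma 5.1.** *For every sufficiently large $k$ there are $a\in\mathbb Z^k$ and $c\in\mathbb Z$ such that $C=\{v\in\{0,1\}^k:a\cdot v=c\}$ has $2^{\Omega(k)}$ members, and no nonzero vector is the difference of two members of $C$ in more than one way.*

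*Proof.* Let $M=\lceil2^{0.9k}\rceil$, and choose $a$ uniformly from $\{0,\dots,M-1\}^k$. Any $j$ linearly independent vectors are all orthogonal to $a$ with probability at most $M^{-j}$.

A *parallelogram* consists of points $v_1,\dots,v_4\in\{0,1\}^k$ with $v_1-v_2=v_3-v_4\ne0$ and $v_1\ne v_3$. There are at most $6^k$ parallelograms, since each coordinate admits six patterns. No three vertices of the cube are collinear, so the four points are distinct and span a plane. This plane projects injectively onto some two coordinates and hence contains no further vertex.

Call a vertex $v$ *bad* if $a\cdot v=a\cdot v_1=\dots=a\cdot v_4$ for some parallelogram. Distinguishing whether $v$ belongs to the parallelogram, we see that the expected number of bad vertices is at most
$$4\cdot6^kM^{-2}+12^kM^{-3}=o(2^k).$$
So for some $a$ at least $2^{k-1}$ vertices are not bad. Since $a\cdot v$ takes at most $kM$ values, some level set contains at least $2^{k-1}/(kM)$ of these vertices. This level set contains no parallelogram. □

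Let $E=\{1,\dots,k\}\times\{0,1\}$, so that $n=2k$. We identify subsets of $E$ with their characteristic vectors in $\mathbb N_0^E$. Let $\mathcal F$ consist of the sets $\{(j,v_j):1\le j\le k\}$ with $v\in C$.

Order $\mathbb Z^{k+1}$ lexicographically. Let $g:\mathbb N_0^E\to\mathbb Z^{k+1}$ be the additive map that sends $(j,b)$ to the $j$-th unit vector of $\mathbb Z^k$, followed by the entry $ba_j$. Then $g(m)>0$ for $m\ne0$, and $\mathcal F=g^{-1}(1,\dots,1,c)$. Hence the set of completions
$$X(m)=\{p\in\mathbb N_0^E:m+p\in\mathcal F\}$$
depends only on $g(m)$. By Lemma 5.1,
$$m\ne m',\quad g(m)=g(m')\quad\Longrightarrow\quad|X(m)|\le1, \tag{12}$$
because each completion expresses $m-m'$ as a difference of two feasible sets.

Let $\alpha$ be the additive map with $\alpha(e_i)=2^i$. It takes distinct positive values on $\mathcal F$. For any $\theta\in(0,1)^{\mathcal F}$, define a relation on $\mathbb N_0^E\times\mathbb R$ as follows. We put $(m,s)\preceq(m',s')$ if $g(m)<g(m')$, or if $g(m)=g(m')$ and
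$$s-\alpha(m+p)\,\theta_{m+p}\ \le\ s'-\alpha(m'+p)\,\theta_{m'+p}\qquad\text{for all }p\in X(m). \tag{13}$$

This relation is reflexive and transitive. It is total by (12) and because, for $m=m'$, the inequality in (13) does not depend on $p$. It is preserved by adding $(m'',s'')$ to both sides, because $p\in X(m+m'')$ implies $m''+p\in X(m)$. Its equivalence classes $[m,s]$ therefore form a totally ordered commutative semigroup $H_\theta$ with neutral element $[0,0]$.

Put $\widehat c_e=0$, $f_e(0)=[0,0]$, and
$$f_e(t)=[\{e\},\alpha(e)t]\quad(t>0),\qquad B=[F,\alpha(F)\theta_F].$$
The costs are nondecreasing, and $B$ does not depend on the choice of $F\in\mathcal F$. By (13), $\tau(F)=\theta_F$, so $t^*=\max_F\theta_F$. Any two sums of cost functions either coincide or agree for at most one $t>0$.

We answer the requests of a deterministic algorithm by an adversary. It maintains a nonempty open interval $J\subseteq(0,1)$. Some numbers $\theta_F$ are *fixed* at values at most $\inf J$. The others are *free*, and every choice of them in $J$ is consistent with all answers given so far. To fix a number, the adversary sets it to the midpoint of $J$ and replaces $J$ by its open upper half.

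One number is fixed at the start. After that, $B$ and all other elements held by the algorithm have representatives $(m,s)$ that do not depend on the free numbers.

By (12) and (13), a comparison, a threshold or an intersection depends on at most two of the $\theta_F$. The adversary fixes them and answers.

For a call of $A$, consider all comparisons between the total weights of feasible sets. Each one either does not depend on the free numbers or is decided by the sign of an expression
$$s-s'-\alpha(F)\theta_F+\alpha(F')\theta_{F'},\qquad F\ne F', \tag{14}$$
in which at least one number is free. Substituting a common value for all free numbers turns (14) into a nonconstant affine function of that value. The adversary chooses a point of $J$ at which none of these finitely many functions vanishes. It shrinks $J$ around this point until all expressions (14) are bounded away from zero, for all choices of the free numbers in $J$. It can then name a minimizer without fixing anything.

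A probe at $(t,e)$ is answered by applying the same procedure to the pairs $(F-e,\alpha(F-e)t)$. The signs of (14) persist when $t$ is slightly increased. The remaining comparisons do not involve free numbers and have constant outcomes just to the right of $t$. Thus one set minimizes $f_{G-e}$ just to the right of $t$ for all choices of the free numbers, and it is a valid answer.

While some number is free, $t^*$ can be any point of $J$. A correct algorithm must therefore perform at least $(|\mathcal F|-1)/2$ operations. We have shown:

**Theorem 5.2.** *For every sufficiently large even $n$ there is a class of BCEP instances on $n$ elements, over totally ordered commutative semigroups, on which every deterministic black-box algorithm needs $2^{\Omega(n)}$ operations in the worst case. In these instances, two distinct sums of cost functions agree for at most one $t>0$.*

This is consistent with (2), where $A$ is simulated step by step and $T_A$ may be large.

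## 6. Conclusion

Under the pigeonhole property, a strongly polynomial number of probes and threshold computations solves the BCEP for all monotone costs, however often they jump or intersect. For unrestricted semigroups no deterministic black-box reduction of this kind exists, and there the theorem of [1] is not superseded.

Two questions remain open. The first is whether $O(n\log n)$ calls, with polynomially many further operations, suffice for arbitrary monotone real costs. The second is whether randomization can overcome the lower bound of Section 5.
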